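# On the Storage Allocation Problem with Known Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online dynamic storage allocation when every request reveals its exact time interval on arrival. A request of weight $w$ must receive $w$ contiguous units of memory for its whole interval, and it is never moved. The goal is to minimize the highest address used. In the Time Model the requests arrive in order of their starting times, and in the List Model they arrive in any order. Let $\mu$ be the ratio between the longest and the shortest duration.

We prove that the optimal competitive ratio is $\Theta(\log\log\mu/\log\log\log\mu)$ in the Time Model and $\Theta(\log\log\mu)$ in the List Model. The algorithms are deterministic and need no advance information, and the lower bounds hold for randomized algorithms. The first result improves exponentially on the $O(\log\mu)$ bound of Naor, Orda and Petruschka. In terms of the ratio $\Delta$ between the largest and the smallest weight, the optimal ratio in the List Model is $\Theta(\log\Delta)$.

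The main tool is a framework that turns online interval coloring algorithms into allocators. Suppose that all endpoints are integers, and that bounds $D$ on the durations and $W$ on the weights are given. For peak load $L$, the framework uses $(1+\varepsilon)L+O(\varepsilon^{-2}W\log D)$ memory in the Time Model and $(3+\varepsilon)L+O(\varepsilon^{-4}W\log^4D)$ memory in the List Model.

## 1 Introduction

An instance of dynamic storage allocation is a sequence of *requests*. Each request has a half-open time interval and a weight $w>0$. A solution gives it an address $x\ge0$, and it then occupies the *range* $[x,x+w)$. Requests with intersecting intervals must have disjoint ranges. The cost of the solution is the largest value of $x+w$.

The *load* at time $t$ is the total weight of the requests whose intervals contain $t$, and $L$ denotes the maximum load. We write $\mu$ for the ratio between the largest and smallest lengths, and $\Delta$ for the ratio between the largest and smallest weights. An instance is *integral* if all endpoints are integers. In that case we call $[t,t+1)$ *slot $t$*, and we describe a request by its first and last slots.

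We use the two online models that Epstein and Levin [3] considered for max coloring. In both, the algorithm sees the weight and both endpoints of a request, and fixes its address before seeing the next one. In the *Time Model* the left endpoints are nondecreasing. In the *List Model* the order is unrestricted, as it is when memory is reserved in advance.

An algorithm is $\mathcal R$-competitive if its expected cost is at most $\mathcal R\cdot\mathrm{OPT}$ on every instance, where OPT is the optimal offline cost. Clearly $\mathrm{OPT}\ge L$, and Gergov [4] proved that $\mathrm{OPT}\le3L$. Logarithms are binary, and in asymptotic bounds we replace $\mu$, $\Delta$ and $D$ by $2^{16}$ if they are smaller.

Max coloring of interval graphs was introduced by Pemmaraju, Raman and Varadarajan [10] to model memory managers of a restricted kind. Such a manager keeps a pool of buffers. A buffer holds one request at a time, and it must be as large as the heaviest request it ever holds. Epstein and Levin [3] split the requests into weight classes and run an online coloring algorithm on each class. Against the best offline pool, this is 4-competitive in the Time Model and 12-competitive in the List Model. Their work leaves two questions about the underlying application. The best pool may itself be far from OPT, so how close to OPT can an online manager get? And since their Time Model algorithm does not need to know the right endpoints in advance, what is this knowledge worth?

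If departures are learned only when they happen, the optimal deterministic ratio is $\Theta(\log\Delta)$, by the work of Robson [11, 12]; see also Luby, Naor and Orda [8]. Bender et al. [1] recently obtained a doubly logarithmic ratio in a different model, where requests may be broken into pieces.

Known durations were first studied by Naor, Orda and Petruschka [9], in the Time Model. Their competitive ratio is $O(\min\{\log\mu,\log\tau\})$, where $\tau$ is the largest number of simultaneously active requests with distinct durations. They obtained $O(\log\log\mu)$ in the special case where every duration is a power of two. Kalyanasundaram and Pruhs [6] proved a randomized lower bound of $\Omega(\log x/\log\log x)$ for several parameters $x$ in which First-Fit is already $O(\log x)$-competitive. They concluded that known durations help little in the worst case. We know of no earlier improvement on $O(\log\mu)$ for general durations.

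**Our results:** We determine the competitive ratio as a function of $\mu$ in both models, up to constant factors. It is $\Theta(\log\log\mu/\log\log\log\mu)$ in the Time Model and $\Theta(\log\log\mu)$ in the List Model, with or without randomization. Thus a nearly logarithmic lower bound, such as that of [6], needs an enormous spread of durations. For example, suppose that there are $n$ requests and that time is measured by counting allocations. Then $\mu\le n$, and our Time Model ratio is $O(\log\log n/\log\log\log n)$.

The upper bounds come from a reduction to online interval coloring. Where the reduction of [3] groups requests by weight, ours groups them by their endpoints. On integral instances with known bounds $D$ on the lengths and $W$ on the weights, it loses only a factor of $1+\varepsilon$ and an additive term of $W$ times a polynomial in $\log D$ and $1/\varepsilon$. In the Time Model, such instances can therefore be served with $(1+o(1))L$ memory when $W\log D=o(L)$, however many different weights occur. For fixed $\varepsilon$, the additive term in this model has the optimal order.

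The List Model lower bound uses a new recursive construction, each step of which nearly doubles the ratio. It also gives the tight bound $\Theta(\log\Delta)$ for that model.

Several ingredients have precedents. Grouping objects by lifetime is an old practical idea [5]. Buchsbaum et al. [2] pack light requests into boxes offline, first by one endpoint and then by the other, to prove $\mathrm{OPT}\le(1+O((W/L)^{1/7}))L$. Our framework is an online counterpart of their boxing, and its tree resembles the q-digest used for approximate quantiles [13]. The Time Model lower bound is of the kind found in [11, 6], and we claim no novelty for it. We prove it because we need the length of its time axis. The List Model construction uses the repeat-and-cover idea of Kierstead and Trotter [7].

Section 2 contains the algorithms and Section 3 the lower bounds. Section 4 shows what happens when durations are known only approximately.

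## 2 Algorithms

We first observe that buffer pools cannot give a ratio that depends only on $\mu$, even offline.

**Proposition 1** *For every positive integer $K$ there is an instance with $\mu=1$ and $\mathrm{OPT}=1$ on which every max coloring costs at least $K/2$.*

**Proof.** For $i=1,\dots,K$, take $2^i$ requests of weight $2^{-i}$ that occupy only slot $i$. Then $\mathrm{OPT}=1$. A coloring has at least $2^i$ colors of weight at least $2^{-i}$. Its cost is the integral over $y>0$ of the number of colors of weight at least $y$. This is at least $\sum_{i=1}^K2^i\cdot2^{-i-1}=K/2$. ■

We now describe the framework. Until Theorem 5, the instance is integral, the weights are at most $W$, and the lengths are at most $D=2^h$, where $h\ge1$. Fix a positive integer $k$, and let

$$\gamma=\Big(1+\frac1k\Big)\Big(1+\frac2k\Big),\qquad \beta=(k+1)\big((k+2)h+1\big).$$

Note that $\gamma\le1+5/k\le6$ and $\beta=O(k^2h)$.

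Requests will be collected into *pages* of capacity $P=(k+1)W$. When a page is created, it receives a time interval, which must contain the interval of every request ever put into it. The total weight ever put into a page is at most $P$. Each new page is handed to an online interval coloring algorithm, and a page of color $j$ receives the addresses $[(j-1)P,jP)$. Its requests are laid out there one after another. This gives a feasible allocation. What remains is to keep the total capacity of the pages containing any slot close to $L$.

**The grouping procedure.** The procedure has a parameter $U$, called its *unit*. It receives items online. Each item has weight at most $U$ and a *key* from a fixed set of $2^{h'}$ consecutive integers, where $h'\le h$.

View the keys as the leaves of a complete binary tree, in their natural order. Every node owns some *boxes* of capacity $(k+1)U$, initially none. The *label* of a box is the largest key under its node. A box is *closed* when its contents weigh more than $kU$, and it is *open* otherwise. An internal node is *full* when it owns $k$ closed boxes. A leaf is never full.

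A new item walks from the root towards its key and stops at the first node that is not full. It enters the open box of that node, which is created if there is none. No box overflows, and the label of a box is at least the key of each of its items.

**Lemma 2** *At any moment and for any integer $t$, let $w_t$ be the total weight of the items with key at least $t$. Then the boxes with label at least $t$ have total capacity at most $\gamma w_t+\beta U$.*

**Proof.** Call a node *high* if all its keys are at least $t$, and *split* if some but not all of them are. The boxes in question belong to high or split nodes. There are at most $h$ split nodes. They are internal, so together they own at most $kh$ boxes.

Let $N$ be the number of closed boxes at high nodes. All their items have keys at least $t$, so $N\le w_t/(kU)$. A high node with an open box is either the root or a child of a full node. That full node is split or high, and at most $N/k$ high nodes are full. Hence the high nodes own at most $1+2h+2N/k$ open boxes.

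In total there are at most $(1+2/k)N+(k+2)h+1$ boxes. Multiplying by $(k+1)U$ gives the bound. ■

**Lemma 3** *In the Time Model, pages can be formed online so that those containing any given slot have total capacity at most $\gamma L+2\beta W$.*

**Proof.** Cut the time axis into blocks of $D$ slots. For each block, run the procedure with unit $W$ on the requests whose last slot is in the block, using the last slot as the key. The boxes are the pages. A page starts at the first slot of the request that creates it, and its last slot is its label. Since the left endpoints are nondecreasing, this interval contains the intervals of all its requests.

Fix a slot $t$, and consider the moment when exactly the requests with first slot at most $t$ have arrived. The pages containing $t$ are the existing pages with label at least $t$. They belong to the block of $t$ or to the next block. Every request so far with key at least $t$ contains $t$. The claim follows by applying Lemma 2 to the two blocks. ■

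In the List Model both endpoints must be controlled, so we use the procedure twice.

**Lemma 4** *In the List Model, pages can be formed online so that those containing any given slot have total capacity at most $(1+O(1/k))L+O(k^4h^4W)$.*

**Proof.** The *rank* of an integer $c$ is the largest $j\le h$ such that $2^j$ divides $c$. Consider a request with first slot $a$ and last slot $b$. Its *center* is a slot $c$ of maximum rank with $a\le c\le b$. If this rank is $j$, then

$$c-2^j<a\le b<c+2^j.$$

For $j<h$ this holds because $c\pm2^j$ have larger rank, and for $j=h$ it holds because $b-a<D$.

Each center is treated separately, with keys in $\{0,\dots,2^j-1\}$. We first run the procedure with key $c-a$ and unit $U=(h+2)\beta W$, and call its boxes *groups*. Within each group we run it again, with key $b-c$ and unit $W$. The boxes of these second runs are the pages. A page with label $y$, in a group with label $x$, receives the slots $c-x,\dots,c+y$. This interval is known when the page is created, and it contains the intervals of all its requests.

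Fix a slot $t$. A center $c$ of rank $j$ can have a page containing $t$ only if $|c-t|<2^j$. There is at most one such center of each rank below $h$, and there are at most two of rank $h$. So at most $h+2$ centers matter. For each of them, let $L_c$ be the load of its requests at $t$, and let $V_c$ be the total capacity of its pages containing $t$. We have $\sum_cL_c\le L$.

Suppose that $t\le c$. Only groups with label at least $c-t$ contribute to $V_c$, and by Lemma 2 their total capacity is at most $\gamma L_c+\beta U$. By the same lemma, all the pages of one group have total capacity at most $\gamma(k+1)U+\beta W\le(\gamma+1/k)(k+1)U$. Therefore

$$V_c\le(\gamma+1/k)(\gamma L_c+\beta U).$$

Suppose that $t>c$. All requests with center $c$ share a slot, so they weigh at most $L$. By Lemma 2 there are at most $(\gamma L+\beta U)/((k+1)U)$ groups. Each group contributes at most $\gamma$ times its load at $t$, plus $\beta W=U/(h+2)$. Therefore

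$$V_c\le\gamma L_c+\frac{\gamma L+\beta U}{k(h+2)}.$$

Summing over the centers gives $\sum_cV_c\le(\gamma+2/k)\gamma L+8(h+2)\beta U$, which has the stated form. ■

In the Time Model we color the pages by First-Fit, which is optimal on intervals sorted by left endpoint. In the List Model we use the algorithm of Kierstead and Trotter [7], which uses at most $3\omega-2$ colors when the largest clique has size $\omega$. Taking $k=\Theta(1/\varepsilon)$ proves the following theorem.

**Theorem 5** *Let $D$, $W$ and $0<\varepsilon\le1$ be given. For integral instances with lengths at most $D$ and weights at most $W$, there are deterministic online algorithms of cost at most*

- *$(1+\varepsilon)L+O(\varepsilon^{-2}W\log D)$ in the Time Model, and*
- *$(3+\varepsilon)L+O(\varepsilon^{-4}W\log^4D)$ in the List Model.*

To obtain competitive ratios for all instances, we must handle real endpoints and heavy requests.

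**Lemma 6** *If all lengths are at least 1, then replacing every interval $[a,b)$ by $[\lfloor a\rfloor,\lceil b\rceil)$ at most doubles the maximum load.*

**Proof.** If the new interval contains slot $t$, then the old one meets $[t,t+1)$. Its length is at least 1, so it contains the point $t$ or the point $t+1$. ■

**Lemma 7** *Let $\Lambda>0$ and an integer $K\ge2$ be given. Consider integral instances with load at most $\Lambda$ and weights in $(2^{-K}\Lambda,\Lambda]$. There are deterministic online algorithms of cost $O(\Lambda K)$ in the List Model and $O(\Lambda K/\log K)$ in the Time Model.*

**Proof.** For $1\le i\le K$, *class $i$* consists of the requests with weight in $(2^{-i}\Lambda,2^{1-i}\Lambda]$. Fewer than $2^i$ of them share a slot. In the List Model we color each class separately, as in [3], using the algorithm of [7]. Each color of class $i$ receives $2^{1-i}\Lambda$ memory, so a class needs at most $6\Lambda$.

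For the Time Model, let $q=\lceil\frac12\log K\rceil$ and $B=2^q$. Divide the classes into $\lceil K/q\rceil$ *bands* of at most $q$ consecutive classes. Call a request *shadowed* if the earlier requests of its band that end no earlier than it does have total weight at least $\Lambda/B$. This can be checked on arrival.

*Shadowed requests.* A band has load at least $\Lambda/B$ throughout the interval of each of its shadowed requests. So in any slot at most $B$ bands, and hence at most $qB$ classes, have an active shadowed request. We keep $qB$ shared regions of size $2\Lambda$. A class holds one of them for exactly as long as it has active shadowed requests. Class $i$ divides its region into $2^i$ places of size $2^{1-i}\Lambda$, so it always has a free place.

*The other requests.* Fix a band. Its weights lie in $(s,Bs]$ for some $s$ with $Bs\le\Lambda$. Divide its unshadowed requests into *epochs*, in order of arrival. An epoch ends with the request that raises its total weight above $\Lambda$. The band has two private regions of size $4\Lambda$, and its epochs use them alternately.

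Suppose that an epoch begins in slot $a$. Call the requests that are still active in its region *obstacles*. The requests of the preceding epoch, if there is one, weigh more than $\Lambda$, so one of them has its last slot before $a$. That request is unshadowed, and every obstacle arrived before it and ends after it. Hence the obstacles weigh less than $\Lambda/B$. They therefore cut the region into at most $\Lambda/(Bs)+1$ gaps.

During the epoch we fill the gaps from their lower ends, without reusing any space, and put each request into any gap that has room. When a request arrives, the earlier requests of its epoch weigh at most $\Lambda$. If it fits nowhere, then each gap has less than $Bs$ left. The size of the region is then less than

$$\frac\Lambda B+\Lambda+\Big(\frac{\Lambda}{Bs}+1\Big)Bs\le4\Lambda,$$

a contradiction.

The total memory is $2\Lambda q2^q+8\Lambda\lceil K/q\rceil=O(\Lambda K/\log K)$. ■

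**Theorem 8** *There are deterministic online algorithms with competitive ratio $O(\log\log\mu/\log\log\log\mu)$ in the Time Model and $O(\log\log\mu)$ in the List Model. They accept arbitrary real endpoints and positive weights, and need no information in advance.*

**Proof.** Let $\rho(\mu)$ be $\log\log\mu/\log\log\log\mu$ in the Time Model and $\log\log\mu$ in the List Model. On $[2^{16},\infty)$ this function is continuous, increasing and unbounded, and $\rho(\mu^2)\le2\rho(\mu)$.

Assume first that we know a bound $\Lambda$ on the load and a range $[\ell,\mu\ell]$ containing all lengths. Scale time so that $\ell=1$, and apply Lemma 6. The left endpoints stay sorted if they were sorted. We obtain an integral instance with load at most $2\Lambda$ and lengths at most $2^h$, where $h=\lceil\log(\mu+2)\rceil$.

Let $K=\lceil4\log h\rceil$ and $W=2^{-K}\cdot2\Lambda\le2\Lambda/h^4$. By Theorem 5 with $\varepsilon=1$, the requests of weight at most $W$ fit into a region of size $O(\Lambda)$. By Lemma 7, the others fit into a second region of size $O(\Lambda\rho(\mu))$. So $c\Lambda\rho(\mu)$ memory suffices, for an absolute constant $c$.

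We remove the assumption by doubling. When a request arrives, consider the input so far, including this request. Let $\Lambda$ be the smallest integer power of two that bounds its load. Let $R$ be the smallest power of two that bounds the value of $\rho$ at its duration ratio. All lengths so far are within a factor $\rho^{-1}(R)$ of the first length, so they lie in a known range of ratio $\rho^{-1}(R)^2$.

Whenever $\Lambda$ or $R$ changes, we start a new copy of the above algorithm in a fresh region of size $2c\Lambda R$. Each change at least doubles $\Lambda R$, and the final value of $\Lambda R$ is at most $4L\rho(\mu)$. The total cost is at most $16cL\rho(\mu)$. ■

## 3 Lower bounds

Both constructions leave behind a light set of long requests that are scattered over the memory. Heavier requests cannot fit between them and must go elsewhere. We describe the constructions as games in which an adversary sees each address before choosing the next request.

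For a finite union of intervals $Z\subseteq[0,\infty)$, we write $|Z|$ for its total length. A *cell of size $s$* is a set $[ys,(y+1)s)$, where $y$ is a nonnegative integer. A *segment* is a set of consecutive slots.

**Definition 9** *A triple $(g,F,T)$ of positive integers is forcing in a given model if the adversary has a strategy with the following properties, whatever feasible addresses are chosen. All requests have integer weights and lie in a segment of $T$ slots. The load never exceeds $g$. The final cost is at least $F$.*

Randomized algorithms are handled by guessing their decisions in many disjoint copies of the game, as in [3].

**Lemma 10** *Let $(g,F,T)$ be forcing. For every randomized algorithm there is an integral instance, with load at most $g$ and lengths at most $T$, on which its expected cost is at least $F/2$. This instance uses only weights used by the strategy. In particular, the competitive ratio on such instances is at least $F/(6g)$.*

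**Proof.** Let $\mathcal I$ be the set of request sequences that the strategy can produce. It is finite, since a sequence has at most $gT$ requests and there are finitely many possible requests. Draw $|\mathcal I|$ members of $\mathcal I$ independently and uniformly, and present them in disjoint segments from left to right.

Fix a deterministic algorithm. Whatever the earlier draws were, some member of $\mathcal I$ makes it pay at least $F$ in the next segment. So it pays at least $F$ with probability at least $1-(1-1/|\mathcal I|)^{|\mathcal I|}>1/2$. Averaging over the random bits of a randomized algorithm [14] gives the required instance. Finally, $\mathrm{OPT}\le3g$ by [4]. ■

**Theorem 11** *In the Time Model, every randomized algorithm has competitive ratio $\Omega(\log\log\mu/\log\log\log\mu)$ on instances with duration ratio at most $\mu$.*

*Moreover, for every constant $c\ge1$ there is a constant $W$ such that the following holds for infinitely many $D$. Every randomized algorithm has expected cost at least $cL+\frac12\log D$ on some integral instance with weights at most $W$ and lengths at most $D$.*

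**Proof.** Let $k\ge2$ be an integer and let $M$ be a positive multiple of $k^k$. We show that $(4M,(k-1)M,2^{2M})$ is forcing.

There are phases $i=0,\dots,k-1$. Phase $i$ has $M/k^i$ requests of weight $2k^i$, so there are at most $2M$ requests in all. The adversary stops at the end of a phase if the cost has reached $(k-1)M$.

When a request of phase $i$ has been placed, we mark one cell of size $k^i$ inside its range. Consider the cell of size $k^{i+1}$ that contains the marked cell. If this larger cell meets the range of no earlier survivor, we declare the request a *survivor*.

The intervals are chosen by binary search. We maintain a segment $G$, initially of $2^{2M}$ slots. All requests of a phase start in the slot that is first in $G$ when the phase begins. The last slot of each request is the last slot of the left half of the current $G$. If the request becomes a survivor, we replace $G$ by its left half, and otherwise by its right half.

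The left endpoints are nondecreasing. Every survivor contains all later versions of $G$, and every other request ends before the next phase begins.

Let $Z_i$ be the union of the cells of size $k^i$ that meet the range of a survivor from a phase before $i$. The requests of phase $i$ share a slot with each other and with these survivors. So the cells marked in phase $i$ are distinct and lie outside $Z_i$. They are all contained in $Z_{i+1}$, and so is $Z_i$. Hence $|Z_{i+1}|\ge|Z_i|+M$.

As long as the cost is below $(k-1)M$, we have $Z_i\subseteq[0,(k-1)M)$, because $k^i$ divides $M$. Completing all phases gives $|Z_k|\ge kM$. So the cost does reach $(k-1)M$.

It remains to bound the load. Each survivor of phase $i$ weighs $2k^i$ and accounts for its own cell of size $k^{i+1}$ in $Z_{i+1}\setminus Z_i$. Thus, if phase $i$ is played, the survivors of earlier phases weigh at most $(2/k)|Z_i|\le2M$. The phase itself weighs $2M$. So the load is at most $4M$, and the triple is forcing.

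For the first statement, take $M=k^k$, where $k$ is the largest integer with $2^{2k^k}\le\mu$. Then $k=\Theta(\log\log\mu/\log\log\log\mu)$, and Lemma 10 gives a ratio of at least $(k-1)/24$.

For the second statement, take $k=\lceil8c\rceil+3$, $W=2k^{k-1}$ and $D=2^{2M}$. By Lemma 10, the expected cost is at least $(k-1)M/2\ge4cM+M\ge cL+\frac12\log D$. ■

Since weights can be scaled, the second statement shows that for fixed $\varepsilon$ the term $W\log D$ in Theorem 5 cannot be replaced by $o(W\log D)$.

In the List Model the adversary has an additional move. It can pile up many copies of a small hard instance, so that every request still has a lightly loaded slot when it arrives. It can then keep any one request cheaply, by continuing the game inside that slot.

**Theorem 12** *In the List Model, every randomized algorithm has competitive ratio $\Omega(\log\log\mu)$ on instances with duration ratio at most $\mu$, and $\Omega(\log\Delta)$ on instances with weight ratio at most $\Delta$.*

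**Proof.** We prove three claims and then iterate the last one. The first says that a forcing strategy drives the algorithm out of any small set of addresses.

**Claim 13** *Suppose that a strategy forces cost at least $F$, and let $|Z|<F$. By presenting a prefix of some play of this strategy, the adversary can obtain a request whose range is not contained in $Z$.*

**Proof.** Let $\varphi(x)=|Z\cap[0,x)|$. While all ranges lie in $Z$, report the address $\varphi(x)$ to the strategy in place of $x$. For these ranges $\varphi(x+w)=\varphi(x)+w$. Since $\varphi$ is nondecreasing, the reported allocation is feasible. Its cost is at most $|Z|<F$, so the play cannot end without a range leaving $Z$. ■

**Claim 14** *Let $(g,F,T)$ be forcing and let $m$ be a positive integer. Then $(mg,mF,T^*)$ is forcing, where $T^*=(2^{mF+1}FT)^m$. Moreover, the strategy can be chosen so that every request, just after it arrives, contains a slot of load at most $g$.*

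**Proof.** All weights are integers, so rounding the addresses down preserves feasibility and does not increase the cost. We may therefore assume that every range is a union of cells of size 1. In this proof, all cells have size 1. The adversary stops as soon as the cost reaches $mF$, so until then only the first $mF$ cells are used.

We first define a strategy $\mathcal B$ on $FT$ slots, with load at most $g$, that makes the algorithm use at least $F$ distinct cells. It has $F$ disjoint segments of $T$ slots. While fewer than $F$ cells have been used by its requests, it applies Claim 13 in a new segment, with $Z$ the union of these cells. Each application adds a cell.

Next, for $j=0,\dots,m$, we define a strategy $\mathcal A_j$ on $T_j$ slots. It has load at most $jg$, it has the additional property in the claim, and it makes the algorithm use at least $jF$ cells unless the game stops first. The strategy $\mathcal A_0$ presents nothing, and $T_0=1$.

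To play $\mathcal A_{j+1}$, take $2^{mF}FT$ consecutive segments of $T_j+1$ slots each. Play $\mathcal A_j$ in each segment, leaving its last slot empty. By the pigeonhole principle, some $FT$ of the segments use exactly the same set $Y$ of cells, and $Y$ has at least $jF$ cells. Now play $\mathcal B$, with these chosen segments in the role of slots. That is, a request of $\mathcal B$ with first slot $a$ and last slot $b$ is presented as an interval from the start of the $a$th chosen segment to the end of the $b$th.

Each new request covers a whole chosen segment, so its range avoids $Y$. Hence at least $(j+1)F$ cells are used in total. The new requests that contain a given slot all cover the last chosen segment starting at or before that slot. So they add at most $g$ to its load. Each new request also contains the last slot of a chosen segment, where only requests of $\mathcal B$ are present. This gives the additional property.

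We have $T_{j+1}\le2^{mF+1}FT\cdot T_j$, so $T_m\le T^*$. Using $mF$ distinct cells costs at least $mF$, so $\mathcal A_m$ is the required strategy. ■

**Claim 15** *Let $(g,F,T)$ be forcing and let $p$ be a positive integer. Put $S=pF$ and $m=pS$, and let $T^*$ be as in Claim 14. Then $(g',F',T')$ is forcing, where*

$$g'=(m+3S)g,\qquad F'=2S^2-S,\qquad T'=(T^*)^S\,T.$$

**Proof.** Note that $mF=S^2$. The strategy has two stages.

The first stage has $S$ rounds. It maintains a segment $G$ and a union $Z$ of cells of size $S$. After $i$ rounds the following hold.

- $G$ has $(T^*)^{S-i}T$ slots, and every request so far either contains $G$ or is disjoint from it.
- The requests containing $G$ weigh at most $ig$.
- $Z$ consists of $i$ cells, and each of them meets the range of a request containing $G$.

Initially $G$ consists of all $T'$ slots and $Z$ is empty.

In a round, divide $G$ into $T^*$ equal parts, and treat them as the slots of the strategy of Claim 14. Since $|Z|<S^2=mF$, Claim 13 yields a request whose range is not contained in $Z$. The round ends with this request. We add to $Z$ one new cell of size $S$ that its range meets. The request contains a part of $G$ on which the requests of this round have load at most $g$, and this part becomes the new $G$.

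The three properties are preserved. During this stage the load never exceeds $Sg+mg\le g'$.

At the end of the stage, $|Z|=S^2$. Since $F'$ is a multiple of $S$, either the cost already exceeds $F'$ or $Z\subseteq[0,F')$. Assume the latter, and let $X=[0,F')\setminus Z$. Then $|X|=S^2-S<mF$.

In the second stage we play the original strategy on the $T$ slots of $G$, replacing each weight $w$ by $mw+2S$. Since $w\ge1$, the new weight is at most $(m+2S)w$. So the load is at most $Sg+(m+2S)g=g'$.

If such a request is placed at $x$, call $[x+S,x+S+mw)$ its *core*. A cell of size $S$ that meets the core lies entirely in the range of the request. It cannot meet the range of a first-stage request containing $G$, so it is not a cell of $Z$. Thus all cores avoid $Z$.

The cores, scaled down by $m$, form a feasible allocation for the original weights. The set $X$, scaled down by $m$, has length less than $F$. By Claim 13 the adversary obtains a core that is not contained in $X$. This core avoids $Z$, so it extends beyond $F'$. ■

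We can now prove the theorem. A single request shows that $(g_0,F_0,T_0)=(1,1,1)$ is forcing. Obtain $(g_{r+1},F_{r+1},T_{r+1})$ from $(g_r,F_r,T_r)$ by Claim 15 with $p=2^{r+4}$. Then

$$\frac{F_{r+1}}{g_{r+1}}=\frac{2pF_r-1}{(p+3)g_r}\ge2\Big(1-\frac4p\Big)\frac{F_r}{g_r}.$$

The values $4/p$ sum to $1/2$ over all $r\ge0$. Hence $F_r/g_r\ge2^{r-1}$.

Next we bound the weights. From $F_{r+1}\le2p^2F_r^2$ we get $\log F_{r+1}\le2\log F_r+2r+9$, and by induction

$$\log F_r\le11\cdot2^r-2r-11.$$

All weights are therefore integers between 1 and $g_r\le2F_r\le2^{11\cdot2^r}$.

Finally we bound the lengths. Let $\lambda_r=1+\log T_r$. In Claim 15 we have $mS=p^3F_r^2$ and $mF_r=p^2F_r^2$, so

$$\lambda_{r+1}=\lambda_r+p^3F_r^2\big(p^2F_r^2+\log F_r+\lambda_r\big)\le4p^5F_r^4\lambda_r.$$

With the bound on $F_r$, this gives $\log\lambda_{r+1}\le\log\lambda_r+44\cdot2^r$. Hence $\log T_r\le2^{44\cdot2^r}$.

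By Lemma 10, every randomized algorithm has ratio at least $2^r/12$ on instances with these weights and lengths. For the first bound, take the largest $r$ with $44\cdot2^r\le\log\log\mu$. For the second, take the largest $r$ with $11\cdot2^r\le\log\Delta$. If there is no such $r$, the bound is trivial. ■

In the List Model, coloring each of the $O(\log\Delta)$ weight classes $(2^{i-1},2^i]$ separately by [7] costs at most $6L$ per class. Together with Theorems 8, 11 and 12, this gives the following.

**Corollary 16** *For both deterministic and randomized algorithms, the optimal competitive ratio as a function of $\mu$ is $\Theta(\log\log\mu/\log\log\log\mu)$ in the Time Model and $\Theta(\log\log\mu)$ in the List Model. As a function of $\Delta$, it is $\Theta(\log\Delta)$ in the List Model.*

## 4 Concluding remarks

Our algorithms use the endpoints of the requests with high precision, and this is necessary. Consider the Time Model in which a request of length $\ell$ comes only with an estimate in $[\ell,(1+\eta)\ell]$, for a known $0<\eta\le1/2$. Its departure is observed when it happens. Let $\kappa=1+\log\mu/\log(1/\eta)$.

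**Proposition 17** *In this model, suppose that a bound $\Lambda$ on the load and a range of ratio $\mu$ for the lengths are given. Some deterministic algorithm has cost $O((\kappa+\log\log\mu)\Lambda)$, and every deterministic algorithm can be forced to pay $\Omega(\kappa\Lambda)$.*

**Proof.** Extend each request to its estimated length. Suppose that a request with true length in $[d,d/\eta)$ contains $t$ only after the extension. Then it starts no later than $t-d$ and truly ends after $t-d$, so it contains $t-d$. The extended requests of one such length range thus have load at most $2\Lambda$, and the total extended load is at most $2\kappa\Lambda$.

By Lemma 6 and Theorem 5, the requests of weight at most $\Lambda/\log\mu$ need $O(\kappa\Lambda)$ memory. The others form $O(\log\log\mu)$ weight classes as in Lemma 7. Each class fits into a region of size $2\Lambda$, whose places are freed at the true departure times.

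For the lower bound, use the phases and survivors of Theorem 11, with the weights scaled so that $4M=\Lambda$. Let $\theta=\eta/(1+\eta)$. Phase $i$ starts at time $1-\theta^i$, and all its estimates equal $\theta^i$. Its survivors leave at time 1, and its other requests leave at time $1-\theta^{i+1}$. The estimates are valid, and all lengths lie in $[\eta^{2k},1]$. So we may take $k=\lfloor\log\mu/(2\log(1/\eta))\rfloor$, which forces cost $(k-1)\Lambda/4$. If $k<2$, a single request of weight $\Lambda$ suffices. ■

For constant $\eta$ the deterministic bound is therefore $\Theta(\Lambda\log\mu)$, and the exponential improvement is lost.

We leave open the correct power of $\log D$ in the List Model bound of Theorem 5. We also do not know whether the factor 3 there can be lowered while the additive term stays polylogarithmic in $D$.
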